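# SOURCE SEPARATION WITH SIDE INFORMATION: A SHORT PROOF OF THE CONDITIONS FOR RELIABLE DE-MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the three theorems of Sabetsarvestani, Renna, Kiraly and Rodrigues on separating two zero-mean Gaussian or Gaussian mixture sources from random measurements of their sum, aided by side information. We show that the separation error vanishes with the noise exactly when the measurement map is injective on each subspace of the mixture and sends distinct subspaces to distinct subspaces. The three theorems then follow by counting dimensions, with no formula for the estimation error and no bound on a classification error. The Gaussian characterization and the necessary condition for mixtures hold for arbitrary covariances. The sufficient condition for mixtures uses the original model of random low-rank covariances, in which we take different components to be drawn independently. An example shows that the statement is false if this independence is omitted.

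## 1. INTRODUCTION

Source separation asks for the individual signals that make up an observed superposition. The problem has a unique answer only when the signals have some structure. It can become easier when the decoder also observes side information, that is, further signals correlated with the sources.

A tractable form of structure is the low-rank Gaussian mixture model (GMM). For a single source, [3] determined to within one the number of random measurements needed for the minimum mean-squared error (MMSE) to vanish with the noise, and [4] extended the analysis to side information. These works analyze the closed-form Gaussian MMSE at low noise. They then treat mixtures through a decoder that first classifies and then reconstructs, which calls for asymptotic bounds on the misclassification probability such as those of [5].

Sabetsarvestani, Renna, Kiraly and Rodrigues [1] obtained the corresponding results for two superposed sources. They give a characterization for Gaussian sources and, for GMM sources, a necessary and a sufficient condition that differ by one measurement. The argument they outline follows the same route, with a maximum *a posteriori* classifier followed by a Gaussian conditional mean estimator. A later article [2] applies the model to art investigation. We have not had access to its full text, so our comparison is with the method described in [1, 3, 4].

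This paper proves all three theorems of [1] by a more elementary method. We remove the noise first. What remains depends only on the subspaces that carry the mixture components, and is settled by linear algebra. Wiener filters, low-noise expansions, misclassification bounds and the error incurred after a wrong classification all drop out of the argument.

Several ingredients have precedents, although we prove each one that we use. Lemma 1 is an instance of known continuity properties of the MMSE [6, 7], and its use of bounded continuous estimators follows Wu and Verdú [6]. Identity (4) is a classical property of the generalized Schur complement [8]. Choosing the smallest subspace that contains the data is the familiar idea of $\ell_0$ decoding. The principle that one generic measurement beyond the dimension identifies a signal appears in [9] and, for signal separation, in [10]. That principle alone does not settle the present problem, where the same matrix acts on both sources.

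We use the following notation. The image, null space and Moore–Penrose pseudoinverse of a matrix are written $\mathrm{Im}(\cdot)$, $\ker(\cdot)$ and $(\cdot)^\dagger$. A random subspace of fixed dimension is *uniform* if its law is invariant under orthogonal maps. On a subspace, "almost every" refers to the Lebesgue measure of that subspace.

## 2. PROBLEM STATEMENT

We work in the model of [1]. The sources are $\mathbf x_1,\mathbf x_2\in\mathbb R^{n_x}$ and the side information signals are $\mathbf y_i\in\mathbb R^{n_{y_i}}$. The pairs $(\mathbf x_1,\mathbf y_1)$ and $(\mathbf x_2,\mathbf y_2)$ are independent. With $\mathbf s=(\mathbf x_1,\mathbf x_2,\mathbf y_1,\mathbf y_2)$, the decoder observes

$$
\mathbf w=\boldsymbol\Phi_0\mathbf s+\sigma\mathbf g,\qquad 
\boldsymbol\Phi_0\mathbf s=\big(\boldsymbol\Phi(\mathbf x_1+\mathbf x_2),\ \mathbf y_1,\ \mathbf y_2\big), \tag{1}
$$

where $\mathbf g$ is a standard Gaussian vector independent of $\mathbf s$. The matrix $\boldsymbol\Phi\in\mathbb R^{m\times n_x}$ has rank $m<n_x$ and is drawn independently of everything else. Its law is rotationally invariant, meaning that $\boldsymbol\Phi\mathbf Q$ has the law of $\boldsymbol\Phi$ for every orthogonal $\mathbf Q$.

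Each pair $(\mathbf x_i,\mathbf y_i)$ follows a finite mixture of zero-mean Gaussian components, indexed by $(j_i,k_i)$. A label $\ell=(j_1,k_1,j_2,k_2)$ selects one component for each pair, and $\mathcal L$ is the set of labels of positive probability. The component that $\ell$ selects for pair $i$ has covariance

$$
\bar{\boldsymbol\Sigma}^\ell_{x_iy_i}=\begin{bmatrix}\boldsymbol\Sigma^\ell_{x_i}&\boldsymbol\Sigma^\ell_{x_iy_i}\\ \boldsymbol\Sigma^\ell_{y_ix_i}&\boldsymbol\Sigma^\ell_{y_i}\end{bmatrix},
$$

which depends on $\ell$ only through $(j_i,k_i)$.

The decoder knows $\boldsymbol\Phi$ and the model, and estimates $\mathbf x=(\mathbf x_1,\mathbf x_2)$. Separation is *reliable* if

$$
\mathrm{MMSE}(\sigma^2)=\mathbb E\,\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf w]\|^2\longrightarrow 0\quad\text{as }\sigma^2\to0. \tag{2}
$$

In (2), $\boldsymbol\Phi$ and the covariances are held fixed. The phrase "with probability 1" refers to their draw.

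We need the following quantities.

- $U_i^\ell$, $X_i^\ell$ and $Y_i^\ell$ are the images of $\bar{\boldsymbol\Sigma}^\ell_{x_iy_i}$, $\boldsymbol\Sigma^\ell_{x_i}$ and $\boldsymbol\Sigma^\ell_{y_i}$. We put $r^\ell_{x_iy_i}=\dim U_i^\ell$ and $r^\ell_{y_i}=\dim Y_i^\ell$.
- $N_i^\ell$ is the innovation subspace, the image of $\boldsymbol\Sigma^\ell_{x_i|y_i}=\boldsymbol\Sigma^\ell_{x_i}-\boldsymbol\Sigma^\ell_{x_iy_i}(\boldsymbol\Sigma^\ell_{y_i})^\dagger\boldsymbol\Sigma^\ell_{y_ix_i}$.
- $V_\ell=\{\mathbf s:(\mathbf x_i,\mathbf y_i)\in U_i^\ell,\ i=1,2\}$ and $W_\ell=\boldsymbol\Phi_0V_\ell$. Given the label $\ell$, the vector $\mathbf s$ has an everywhere positive density on $V_\ell$.

The conditions of [1] involve the two integers

$$
d_\ell=r^\ell_{x_1y_1}+r^\ell_{x_2y_2}-r^\ell_{y_1}-r^\ell_{y_2},\qquad 
\mathcal D_\ell=\dim(N_1^\ell\cap N_2^\ell). \tag{3}
$$

Section 2 of [1] also takes the covariances to be rank deficient, with images drawn uniformly at random. Of the three theorems, only Theorem 3 needs this, and we use it in the following form.

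**(G)** The covariance matrices of the different components of the two mixtures are drawn independently, with prescribed ranks. Each $X_i^\ell$ and each $Y_i^\ell$ is a uniform proper subspace, possibly zero.

Nothing is assumed about the joint law of the blocks within one component. Independence between components is not spelled out in [1], but Section 4 shows that Theorem 3 is false if it is omitted.

Randomness enters through one fact. If $K\subseteq\mathbb R^n$ is uniform and independent of a subspace $E$, then $\dim(K+E)=\min\{n,\dim K+\dim E\}$ with probability 1. Indeed, $K$ has the law of the span of $\dim K$ independent standard Gaussian vectors, and each of these almost surely avoids any proper subspace determined by $E$ and the preceding vectors. In particular, with probability 1:

**(F1)** If $K\ne\{0\}$ and $E\neq\mathbb R^n$, then $K\not\subseteq E$.

**(F2)** If $E\subseteq\mathbb R^{n_x}$ is independent of $\boldsymbol\Phi$ and $\dim E\le m$, then $\boldsymbol\Phi$ is injective on $E$. (Take $K=\ker\boldsymbol\Phi$, which is uniform of dimension $n_x-m$.)

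## 3. SOURCE SEPARATION WITH SIDE INFORMATION

We first reduce reliable separation to a statement about subspaces, and then treat Gaussian and GMM sources in turn. The two lemmas hold for every fixed matrix $\boldsymbol\Phi$ and all covariances.

**Lemma 1.** Separation is reliable if and only if $\mathbf s=f(\boldsymbol\Phi_0\mathbf s)$ almost surely for some Borel function $f$.

*Proof.* Put $\mathbf z=\boldsymbol\Phi_0\mathbf s$. Since $\mathbf z$ contains $\mathbf y_1$ and $\mathbf y_2$, it determines $\mathbf s$ exactly when it determines $\mathbf x$.

The observation $\mathbf w$ is a function of $(\mathbf z,\mathbf g)$, and $\mathbf g$ is independent of $(\mathbf x,\mathbf z)$. Hence $\mathrm{MMSE}(\sigma^2)\ge\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf z]\|^2$, and reliability forces $\mathbf x=\mathbb E[\mathbf x\mid\mathbf z]$ almost surely.

Conversely, for every bounded continuous $h$, dominated convergence gives

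$$
\limsup_{\sigma\to0}\mathrm{MMSE}(\sigma^2)\le\lim_{\sigma\to0}\mathbb E\|\mathbf x-h(\mathbf z+\sigma\mathbf g)\|^2=\mathbb E\|\mathbf x-h(\mathbf z)\|^2 .
$$

If $\mathbf x$ is a function of $\mathbf z$, the right side can be made arbitrarily small, because bounded continuous functions are dense in $L^2$ of the law of $\mathbf z$. ∎

**Lemma 2.** Separation is reliable if and only if, for all $\ell,\ell'\in\mathcal L$,

- **(a)** $\boldsymbol\Phi_0$ is injective on $V_\ell$, and
- **(b)** $W_\ell=W_{\ell'}$ implies $V_\ell=V_{\ell'}$.

*Proof.* The condition of Lemma 1 says that, for every $\ell$, we have $f(\boldsymbol\Phi_0\mathbf t)=\mathbf t$ for almost every $\mathbf t\in V_\ell$.

Suppose such an $f$ exists, and let $\mathbf k\in V_\ell\cap\ker\boldsymbol\Phi_0$. For almost every $\mathbf t\in V_\ell$ the identity holds at both $\mathbf t$ and $\mathbf t+\mathbf k$, so $\mathbf t+\mathbf k=f(\boldsymbol\Phi_0\mathbf t)=\mathbf t$. This proves (a). Thus $\boldsymbol\Phi_0:V_\ell\to W_\ell$ has a linear inverse $T_\ell$, and $f=T_\ell$ almost everywhere on $W_\ell$. If $W_\ell=W_{\ell'}$, the linear maps $T_\ell$ and $T_{\ell'}$ therefore coincide, and so do their ranges. This proves (b).

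Now assume (a) and (b). Given $\mathbf z$, choose a subspace $W_{\ell'}$ of least dimension containing it, breaking ties in a fixed order, and put $f(\mathbf z)=T_{\ell'}\mathbf z$. If there is none, put $f(\mathbf z)=0$. Fix $\ell$. A subspace that does not contain $W_\ell$ meets it in a null set. So for almost every $\mathbf z\in W_\ell$ the chosen $W_{\ell'}$ contains $W_\ell$, and by minimality equals it. Then $V_{\ell'}=V_\ell$ by (b), and $f(\mathbf z)=T_\ell\mathbf z$ as required. ∎

### 3.1. Gaussian Sources

With a single label, (b) is automatic and only (a) has to be examined. We drop the label from the notation.

Factor $\bar{\boldsymbol\Sigma}_{x_iy_i}=\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}^T$. Then $U_i$ consists of the vectors $(\mathbf A\mathbf t,\mathbf B\mathbf t)$, and its coordinate projections are $X_i$ and $Y_i$. Moreover $\boldsymbol\Sigma_{x_i|y_i}=(\mathbf A\mathbf P)(\mathbf A\mathbf P)^T$, where $\mathbf P=\mathbf I-\mathbf B^T(\mathbf B\mathbf B^T)^\dagger\mathbf B$ is the orthogonal projector onto $\ker\mathbf B$. Hence

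$$
N_i=\mathbf A(\ker\mathbf B)=\{\mathbf u:(\mathbf u,0)\in U_i\},\qquad \dim N_i=r_{x_iy_i}-r_{y_i}, \tag{4}
$$

where the dimension comes from rank–nullity for the projection $U_i\to Y_i$. In particular, $d=\dim N_1+\dim N_2$. This yields the first theorem of [1].

**Theorem 1.** Consider the model (1) with Gaussian pairs $(\mathbf x_i,\mathbf y_i)$ of arbitrary covariances. With probability 1,

$$
\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=0\iff m\ge r_{x_1y_1}+r_{x_2y_2}-r_{y_1}-r_{y_2}\ \text{ and }\ \mathcal D=0 .
$$

*Proof.* A vector in $\ker\boldsymbol\Phi_0$ has $\mathbf y_1=0$ and $\mathbf y_2=0$. By (4), condition (a) therefore says that the map

$$
N_1\times N_2\to\mathbb R^m,\qquad(\mathbf u_1,\mathbf u_2)\mapsto\boldsymbol\Phi(\mathbf u_1+\mathbf u_2) \tag{5}
$$

is injective. Its domain has dimension $d$, and it annihilates $(\mathbf u,-\mathbf u)$ for every $\mathbf u\in N_1\cap N_2$. So injectivity requires $m\ge d$ and $\mathcal D=0$, whatever $\boldsymbol\Phi$ is.

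Conversely, if $\mathcal D=0$ then addition is injective on $N_1\times N_2$. If also $m\ge d$, then $\boldsymbol\Phi$ is injective on $N_1+N_2$ with probability 1, by (F2). ∎

### 3.2. GMM Sources

For mixtures, condition (a) is the Gaussian condition imposed on each label. This gives the second theorem of [1].

**Theorem 2.** Consider the model (1) with GMM sources. For every $\boldsymbol\Phi$ and all covariances,

$$
\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=0\ \Longrightarrow\ m\ge d_\ell\ \text{ and }\ \mathcal D_\ell=0\quad\text{for all }\ell\in\mathcal L .
$$

*Proof.* By Lemma 2(a), the map (5) is injective for every label. As just shown, this requires $m\ge d_\ell$ and $\mathcal D_\ell=0$. ∎

For the third theorem we must also verify (b), and this is where the extra measurement is used.

**Theorem 3.** Consider the model (1) with GMM sources satisfying (G). With probability 1,

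$$
m>d_\ell\ \text{ and }\ \mathcal D_\ell=0\quad\text{for all }\ell\in\mathcal L\ \Longrightarrow\ \lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=0 .
$$

*Proof.* Condition (a) holds with probability 1, as in Theorem 1. For (b), fix one of the finitely many pairs $\ell,\ell'$. If they select the same components, apart from components with zero covariance, then $V_\ell=V_{\ell'}$.

Otherwise, by symmetry, we may assume that $\ell$ selects a component of the first pair, with $U_1^\ell\neq\{0\}$, that $\ell'$ does not select. This component is independent of $\boldsymbol\Phi$ and of the two components of $\ell'$. We show that $W_\ell=W_{\ell'}$ has probability 0.

*Case $Y_1^\ell\ne\{0\}$.* Projecting $W_\ell=W_{\ell'}$ onto the $\mathbf y_1$ coordinates gives $Y_1^\ell=Y_1^{\ell'}$. Since $Y_1^{\ell'}$ is a proper subspace, this has probability 0 by (F1).

*Case $Y_1^\ell=\{0\}$.* Here $N_1^\ell=X_1^\ell\neq\{0\}$. By (4), intersecting $W_\ell=W_{\ell'}$ with $\{\mathbf y_1=0,\ \mathbf y_2=0\}$ gives $\boldsymbol\Phi(N_1^\ell+N_2^\ell)=\boldsymbol\Phi(N_1^{\ell'}+N_2^{\ell'})$. Hence

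$$
X_1^\ell\subseteq N_1^{\ell'}+N_2^{\ell'}+\ker\boldsymbol\Phi .
$$

The right side has dimension at most $d_{\ell'}+n_x-m<n_x$, so this too has probability 0 by (F1). ∎

This completes the proof of the results of [1]. The method has two further consequences.

**Remark 3.1.** The strict inequality $m>d_\ell$ was used only in the second case. So if (G) holds and every $\boldsymbol\Sigma^\ell_{y_i}$ is nonzero, the necessary conditions of Theorem 2 are also sufficient, with probability 1.

The second consequence describes what happens without (G), for instance when the side information has full rank or components share subspaces.

**Proposition 4.** Fix arbitrary covariances with $m>d_\ell$ and $\mathcal D_\ell=0$ for all $\ell\in\mathcal L$. With probability 1, separation is reliable if and only if it is reliable without compression, that is, with the identity in place of $\boldsymbol\Phi$.

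*Proof.* Condition (a) holds in both problems, so we compare (b). Write $\mathbf y=(\mathbf y_1,\mathbf y_2)$ and let $Z_\ell=\{(\mathbf x_1+\mathbf x_2,\mathbf y):\mathbf s\in V_\ell\}$. Clearly $Z_\ell=Z_{\ell'}$ implies $W_\ell=W_{\ell'}$.

If $Z_\ell\neq Z_{\ell'}$, fix $(\mathbf u,\mathbf y)\in Z_\ell\setminus Z_{\ell'}$, exchanging the labels if necessary. The set $\{\mathbf u-\mathbf u':(\mathbf u',\mathbf y)\in Z_{\ell'}\}$ does not contain $0$. By (4) it is empty or a translate of $N_1^{\ell'}+N_2^{\ell'}$, so its span has dimension at most $d_{\ell'}+1\le m$. By (F2), with probability 1, $\boldsymbol\Phi$ vanishes nowhere on this set. Hence $(\boldsymbol\Phi\mathbf u,\mathbf y)\in W_\ell\setminus W_{\ell'}$. ∎

## 4. EXAMPLES

We now illustrate the hypotheses of Theorem 3. In each example $\mathbf y_1=0$, the source $\mathbf x_1$ is standard Gaussian on one of two equally likely lines $L_1\ne L_2$, and the second pair is Gaussian with a line $L_3$ as its innovation subspace. Both labels have $d_\ell=2$ and $\mathcal D_\ell=0$. Their subspaces $V_\ell$ differ, so by Lemma 2 separation fails whenever their subspaces $W_\ell$ agree.

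*The extra measurement can be necessary.* Let $n_x=3$, $m=2$ and $\mathbf y_2=0$, and let the three lines be independent and uniform. Then (G) holds and $m=d_\ell$. With probability 1, both subspaces $W_\ell$ equal $\mathbb R^2\times\{0\}$, so separation fails.

*Independence cannot be omitted.* Let $n_x=4$, $m=3$ and $\mathbf y_2=0$. Take three distinct lines in a plane and apply one uniformly random rotation to all of them. Each line is then uniform, and $m>d_\ell$. However, $L_1+L_3=L_2+L_3$, so separation fails for every $\boldsymbol\Phi$.

*Independence of the images of the covariance blocks is not enough.* Keep $n_x=4$ and $m=3$. Draw, independently and uniformly, the lines $L_1,L_2$, an orthonormal triple $\mathbf t_1,\mathbf t_2,\mathbf t_3\in\mathbb R^4$ with span $H$, and an orthonormal pair $\mathbf e_1,\mathbf e_2\in\mathbb R^3$. With probability 1, $L_3=(L_1+L_2)\cap H$ is a line distinct from $L_1$ and $L_2$, spanned by a unit vector $\mathbf u\notin\mathrm{span}(\mathbf t_1,\mathbf t_2)$. For independent standard Gaussian scalars $\gamma_1,\gamma_2,\gamma_3$, put

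$$
\mathbf x_2=\gamma_1\mathbf t_1+\gamma_2\mathbf t_2+\gamma_3\mathbf u,\qquad \mathbf y_2=\gamma_1\mathbf e_1+\gamma_2\mathbf e_2 .
$$

The images of $\boldsymbol\Sigma_{x_2}$, $\boldsymbol\Sigma_{x_2y_2}$ and $\boldsymbol\Sigma_{y_2}$ are $H$, $\mathrm{span}(\mathbf t_1,\mathbf t_2)$ and $\mathrm{span}(\mathbf e_1,\mathbf e_2)$. They are proper, uniform and independent of $(L_1,L_2)$. Yet again $L_1+L_3=L_2+L_3$, so the two subspaces $W_\ell$ agree and separation fails. This is why (G) asks for independence of the covariance matrices themselves.

## 5. CONCLUSION

For zero-mean GMM sources with side information, reliable separation is equivalent to two linear conditions: the measurement map is injective on each subspace of the mixture, and it keeps distinct subspaces distinct. The first condition gives the Gaussian theorem of [1] and its necessary condition for mixtures. For independently drawn low-rank components with uniform images, a dimension count verifies the second and gives the sufficient condition. In that model the gap of one measurement closes when every component has nonzero side information.

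## 6. REFERENCES

[1] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. R. D. Rodrigues, "Source separation in the presence of side information: Necessary and sufficient conditions for reliable de-mixing," in *IEEE Global Conference on Signal and Information Processing (GlobalSIP)*, 2018.

[2] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. R. D. Rodrigues, "Source separation with side information based on Gaussian mixture models with application in art investigation," *IEEE Transactions on Signal Processing*, vol. 68, 2020, doi:10.1109/TSP.2020.2964195.

[3] F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," *IEEE Transactions on Signal Processing*, vol. 62, no. 9, pp. 2265–2277, 2014.

[4] F. Renna, L. Wang, X. Yuan, J. Yang, G. Reeves, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," *IEEE Transactions on Information Theory*, vol. 62, no. 11, pp. 6459–6492, 2016.

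[5] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation," arXiv:1401.6962, 2014.

[6] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Transactions on Information Theory*, vol. 58, no. 3, pp. 1289–1301, 2012.

[7] E. Domanovitz and A. Khina, "Markovian continuity of the MMSE," arXiv:2504.14659, 2025.

[8] W. N. Anderson, Jr., "Shorted operators," *SIAM Journal on Applied Mathematics*, vol. 20, no. 3, pp. 520–525, 1971.

[9] F. J. Király and L. Theran, "Coherence and sufficient sampling densities for reconstruction in compressed sensing," arXiv:1302.2767, 2013.

[10] D. Stotz, E. Riegler, E. Agustsson, and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," arXiv:1512.01017, 2015.
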